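# When Is It Safe to Combine Forecasts? No Free Lunch for Human-AI Collaboration With Many Labels and General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that combines the forecasts of several calibrated agents is *reliable* if it never performs worse than the worst of them. For binary classification, Peng, Garg and Kleinberg showed that a reliable deterministic rule must essentially always defer to one fixed agent. We settle the question for any finite number of labels, for general losses, and for randomized rules. In multiclass classification, a deterministic rule is reliable if and only if it follows one fixed agent whenever no agent gives that agent's label probability zero. This conclusion is stable: we determine the worst-case harm of every deterministic rule up to a factor of 23, for any number of agents and labels. We also find the optimal exchange rate between harm and improvement over the best agent, up to constants. For general losses, a rule is reliable if and only if it dominates, label by label, deferral to an agent drawn from a fixed distribution. This identifies exactly the losses that permit reliable deterministic collaboration.

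## 1 Introduction

Humans and AI models often assess the same case, and their assessments must be merged into one decision. The hope is for *complementarity*, meaning that the team beats each of its members. In experiments, teams frequently fall short of this (Vaccaro et al., 2024). A much weaker request is that the team never lose to its *worst* member.

For example, suppose a dermatologist and an image model each assign probabilities to ten possible diagnoses of a skin lesion. Both are calibrated, but the clinic does not know how their errors are related. It could average the forecasts, multiply them, or follow the more confident one. Which rules are guaranteed to be at least as accurate as the weaker of the two?

**Limits of the Binary Theory.** Peng et al. (2025) answered this question for two labels, the 0-1 loss and deterministic rules. Unless some agent is certain, such a rule must always defer to the same agent. Their theorem leaves open the multiclass case, other losses and randomized rules. It also does not say how much a collaborative rule can lose.

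The multiclass case does not follow by restricting to two labels, since that only constrains a rule on the edges of the probability simplex. More labels also let information combine in new ways. Let $Y$ be uniform on $\{1,2,3\}$, let one agent learn whether $Y=1$, and let another learn whether $Y=2$. Each has accuracy $2/3$, yet together they determine $Y$, even when neither is certain. We prove that such **vetoes** are the only safe form of deterministic collaboration.

Section 3 sets up the problem. Section 4 treats multiclass classification, Section 5 studies the price of complementarity, and Section 6 turns to general losses. With $n$ agents and $K$ labels, our contributions are:

- **Multiclass No Free Lunch:** We characterize the reliable deterministic rules exactly. We also characterize the worst-case harm of all deterministic rules, up to a constant independent of $n$ and $K$.
- **Price of Complementarity:** Consider forecasts that give every label probability at least $\delta$. A constant improvement over the best agent costs a deterministic rule harm $\Theta(\delta)$. Randomization can lower this to $\Theta(\delta/n)$ when there are enough labels, and never further.
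- **General Losses:** We characterize all reliable rules, randomized or not. Under a mild nondegeneracy condition, reliable deterministic collaboration is possible exactly for convex losses.

## 2 Related Work

The closest work is Peng et al. (2025). They prove that for $K=2$, every reliable deterministic rule agrees on $(0,1)^n$ with the rounded forecast of one fixed agent, with a fixed label at forecast $1/2$. We use their model and their observation that calibrated settings can be mixed. Our proofs do not use their theorem, and they recover it as a special case. Donahue et al. (2022) give earlier obstructions to complementarity in a different model, and Nalisnick et al. (2026) also study human-AI teams through calibration.

Robust aggregation considers other benchmarks. Arieli et al. (2018) compare with an aggregator who knows the information structure, and Arieli et al. (2023) show that a random dictator can be robustly optimal for binary decisions. De Oliveira et al. (2021) assume that each source's distribution is known and only the correlation is not. They use duality to study max-min rules, which ignore all but one source when states and actions are binary. Our randomized characterization resembles the random dictatorship theorem of Gibbard (1977), although no incentives are involved.

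On the positive side, averaging is reliable for convex losses by Jensen's inequality. Neyman and Roughgarden (2023) construct pools for proper scoring rules that match the agents' weighted average score on every outcome. Theorem 4 shows that an outcome-by-outcome guarantee of this kind is also *necessary*. Other positive results use more than calibration. They rely on conditional independence (Kerrigan et al., 2021), restrictions on error correlation (Byun and Wilder, 2026), interaction (Collina et al., 2025), or labeled data on the team (Madras et al., 2018; Mozannar and Sontag, 2020).

## 3 Reliable Collaboration: Problem Setup

There are $K\ge2$ labels and $n\ge2$ agents. Let $\Delta$ be the simplex of distributions on $[K]$, with vertices $e_y$ and relative interior $\Delta^\circ$. A *profile* $\mathbf p=(p_1,\dots,p_n)\in\Delta^n$ lists the agents' forecasts. A *setting* is a finitely supported distribution $S$ of $(\mathbf P,Y)\in\Delta^n\times[K]$ in which every agent is calibrated:

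$$S(P_i=q,\,Y=y)=q(y)\,S(P_i=q)\qquad\text{for all } i,q,y. \tag{1}$$

Allowing infinite supports or weaker notions of calibration only adds settings, so our lower bounds on harm also hold there. We call $(\mathbf p,y)$ *feasible* if $p_i(y)>0$ for every $i$. By (1), only feasible pairs occur.

**Losses.** We identify an action with its vector of losses, one per label. The action set $L$ is a nonempty compact subset of $[0,\infty]^K$ in which the finite vectors are dense. This covers every finite loss matrix, the Brier loss and the log loss. Write $\ell(v,y)=v_y$ and $\ell(v,q)=\sum_y q(y)v_y$, with $0\cdot\infty=0$. For $q\in\mathbb R_+^K$, let

$$H(q)=\min_{v\in L}\ell(v,q),\qquad B(q)=\operatorname*{arg\,min}_{v\in L}\ell(v,q).$$

The function $H$ is finite, concave and positively homogeneous. Under the 0-1 loss, we refer to the action $\mathbf 1-e_a$ as the label $a$.

**Rules.** A deterministic rule is a map $C:\Delta^n\to L$. A randomized rule may output a finite mixture of actions, which we identify with its expected loss vector. The risk of the rule, and the risk of agent $i$ acting optimally on their own forecast, are

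$$R_C(S)=\mathbb E_S\,\ell(C(\mathbf P),Y),\qquad R_i(S)=\mathbb E_S\,H(P_i).$$

**Definition 1 (Harm and reliability).** The *harm* of $C$ is
$$\operatorname{harm}(C)=\sup_S\Big(R_C(S)-\max_iR_i(S)\Big).$$
The rule is *reliable* if $\operatorname{harm}(C)=0$.

Harm is never negative, since no rule beats agents who all report the same constant forecast.

## 4 No Free Lunch in Multiclass Classification

This section and the next use the 0-1 loss.

**Theorem 1.** *A deterministic rule $C$ is reliable if and only if there are an agent $k$ and a map $s:\Delta\to[K]$, with $s(q)\in\arg\max_y q(y)$ for all $q$, such that*
$$C(\mathbf p)=s(p_k)\quad\text{whenever } p_i(s(p_k))>0\text{ for every } i.$$

The other agents may veto the label of agent $k$, after which any output is allowed. Short of a veto, they cannot even break that agent's ties.

**Stability.** In practice a small harm may be acceptable. We obtain Theorem 1 from a result that covers this case too. For a deterministic rule $C$, let $\bar C(q)=C(q,\dots,q)$ be its response to a unanimous forecast, and define

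$$\operatorname{sub}(C)=\sup_{q\in\Delta}\big(\ell(\bar C(q),q)-H(q)\big),\qquad D_k(C)=\sup_S\mathbb E_S\big[\ell(C(\mathbf P),Y)-\ell(\bar C(P_k),Y)\big]_+ .$$

Under the 0-1 loss, $D_k(C)$ is the largest possible probability that $\bar C(P_k)$ is correct and $C$ overrides it. It gives no credit for overrides that fix a mistake.

**Theorem 2.** *Every deterministic rule satisfies $\operatorname{sub}(C)\le\operatorname{harm}(C)$ and $\min_kD_k(C)\le22\operatorname{harm}(C)$. Moreover,*
$$\operatorname{harm}(C)\;\le\;\operatorname{sub}(C)+\min_kD_k(C)\;\le\;23\operatorname{harm}(C).$$

*Proof sketch.* Since settings can be mixed, a rule with harm $\varepsilon$ competes, up to $\varepsilon$, with a fixed weighted average of the agents. A deterministic rule must take a side when two groups disagree, which forces weight at least $1-10\varepsilon$ onto one agent $k$. We then rebuild any setting so that its harmful overrides remain and its helpful overrides disappear. This preserves calibration and only doubles the total mass. ∎

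**Corollary 1.** *Every deterministic rule that is invariant under permuting the agents has harm at least $\lfloor n/2\rfloor/(5n)\ge1/15$.*

This covers averaging, multiplying, plurality vote and following the most confident agent, with ties broken by a fixed order on labels. Complete proofs of all results are in the Appendix.

## 5 The Price of Complementarity

Vetoes are free, so near-vetoes should be cheap. To measure how cheap, fix $0<\delta\le1/(2K)$ and let $\Delta_\delta$ be the set of forecasts whose entries are all at least $\delta$. Call $C$ *$\delta$-collaborative* if its restriction to $\Delta_\delta^n$ is not a function of a single agent's forecast.

**Proposition 1.** *Let $m=\min\{n,K\}$. Every $\delta$-collaborative deterministic rule has harm at least $\delta/(22m)$, and some such rule has harm at most $4\delta/m$.*

**Gain Versus Harm.** A rule may consult two agents and still be of little use. We measure its usefulness by its largest improvement over the *best* agent:

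$$\operatorname{gain}_\delta(C)=\sup\Big\{\min_iR_i(S)-R_C(S):\ \text{all forecasts in }S\text{ lie in }\Delta_\delta\Big\}.$$

**Theorem 3.**

*(a) Every deterministic rule satisfies $\operatorname{gain}_\delta(C)\le 22\operatorname{harm}(C)/\delta$. Some deterministic rule has harm at most $\delta$ and gain at least $1/8$.*

*(b) Every randomized rule satisfies $\operatorname{gain}_\delta(C)\le n\operatorname{harm}(C)/\delta$. If $n\ge9$ and $K$ is a power of two with $n<K\le2^n$, some randomized rule has harm at most $2\delta/n$ and gain at least $1/4$.*

Adding agents therefore improves the exchange rate of deterministic rules by at most a constant factor. With randomization and enough labels, it improves the rate by a factor of order $n$.

## 6 General Losses

### 6.1 Characterization of Reliable Rules

One rule is reliable for every loss: draw an agent from a fixed distribution and act optimally on their forecast. Every reliable rule is a label-by-label improvement of such a lottery.

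**Theorem 4.** *For any loss, a possibly randomized rule $C$ is reliable if and only if there are a distribution $\lambda$ on $[n]$ and mixtures $\sigma_i(q)$ of actions in $B(q)$, for $i\in[n]$ and $q\in\Delta$, such that*
$$\ell(C(\mathbf p),y)\le\sum_{i=1}^n\lambda_i\,\ell(\sigma_i(p_i),y)\qquad\text{for every feasible }(\mathbf p,y). \tag{2}$$

*Proof sketch.* Place a small mass $w$ on any feasible pairs. Restore each agent's calibration on separate events, where all other agents report the true conditional distribution. On those events the rule cannot beat the informed agents. Letting $w\to0$ gives (2) on average, and a minimax argument makes it hold pointwise. ∎

**Corollary 2.** *Under the 0-1 loss, a reliable randomized rule acts on $(\Delta^\circ)^n$ as follows, in distribution. It draws an agent from a fixed distribution and outputs one of that agent's most likely labels, using only that agent's forecast.*

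For the log loss, (2) says that the pooled probability of each feasible label must be at least $\prod_ip_i(y)^{\lambda_i}$.

**Extensions.** Theorem 4 remains true if all forecasts are confined to an open subset of $\Delta^\circ$, so it does not depend on agents who are nearly certain. Knowing the label distribution $\mu\in\Delta^\circ$ does not help either. A rule that is reliable on all settings with $Y\sim\mu$ is reliable on all settings.

### 6.2 Which Losses Permit Collaboration?

Call $C$ *collaborative* if its restriction to $(\Delta^\circ)^n$ is not a function of a single agent's forecast. Let $E$ be the set of actions that are uniquely optimal at some $q\in\Delta^\circ$. Inequalities between vectors are coordinatewise.

**Theorem 5.** *A reliable, collaborative, deterministic rule exists if and only if $|E|\ge2$ and there is $\theta\in(0,1)$ such that*
$$\text{for all }v,v'\in E\text{ there is }u\in L\text{ with }u\le\theta v+(1-\theta)v'. \tag{3}$$

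Condition (3) can hold because a coin flip is hidden among the actions. An example is binary classification with abstention at cost exactly $1/2$. The criterion simplifies once this is excluded.

**Assumption 1 (Nondegeneracy).** We have $|E|\ge2$, and no action lies strictly between two distinct finite actions.

**Corollary 3.** *Under Assumption 1, the following are equivalent:*

*(a) A reliable, collaborative, deterministic rule exists.*

*(b) Every $q\in\Delta^\circ$ has a unique optimal action.*

*(c) The loss is convex, in the sense that for all $v,v'\in L$ some $u\in L$ has $u\le(v+v')/2$.*

*All three fail when $L$ is finite.*

Assumption 1 holds whenever there are at least two actions and each is uniquely optimal somewhere in $\Delta^\circ$. So there is no free lunch for top-$j$ prediction with $j<K$, for the Hamming loss, or for abstention at a cost in $(0,1-1/K)$. The stability result also extends.

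**Proposition 2.** *If $L$ is finite and satisfies Assumption 1, there is a constant $c_L$, independent of $n$, such that every deterministic rule satisfies*
$$\operatorname{harm}(C)\le\operatorname{sub}(C)+\min_kD_k(C)\le c_L\operatorname{harm}(C).$$

## 7 Conclusion

Calibration alone justifies exactly those rules that improve, label by label, on a fixed lottery over the agents. In deterministic multiclass classification, this leaves deferral to one agent subject to vetoes. Any further complementarity has a worst-case price, which we determined up to constants. We have not optimized those constants. An analogue of Theorem 2 for randomized rules remains open, as does their exchange rate when there are far fewer labels than agents.

## Appendix A: Deferred Proofs

### A.1 Background and Definitions

A *calibrated measure* is a finitely supported nonnegative measure $M$ on $\Delta^n\times[K]$ that satisfies (1). If its mass $|M|$ is positive, dividing by it gives a setting. We extend $R_C$ and $R_i$ linearly to such measures. Since (1) is linear, sums and nonnegative differences of calibrated measures are calibrated.

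For $z\in\mathbb R_+^K$, the *block* $[\mathbf p;z]$ is the measure that puts mass $z(y)$ on $(\mathbf p,y)$. We use two facts repeatedly.

- A rule sees only one profile on a block, so its total loss there is at least $H(z)$.
- Suppose $M$ splits into pieces such that, on each piece, agent $i$ makes one report, proportional to the piece's vector $z$ of label masses. Then agent $i$ is calibrated, and $R_i(M)$ is the sum of $H(z)$ over the pieces.

**Lemma A.1.** *If $\operatorname{harm}(C)=\varepsilon<\infty$, there is a distribution $\lambda$ on $[n]$ such that every calibrated measure $M$ satisfies*
$$R_C(M)\le\sum_i\lambda_iR_i(M)+\varepsilon|M|. \tag{4}$$

*Proof.* As $S$ ranges over settings, the vectors $(R_C(S)-R_i(S)-\varepsilon)_{i\in[n]}$ form a convex subset of $\mathbb R^n$. This set misses the open positive orthant. A separating hyperplane has a nonzero normal $\lambda\ge0$ whose inner product with each of these vectors is at most zero. Normalize $\lambda$. ∎

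**Lemma A.2.** *For a feasible pair $(\mathbf p,a)$, the maximum of $S(\mathbf p,a)$ over all settings is*
$$\kappa(\mathbf p,a)=\Big(\sum_y\max_i\frac{p_i(y)}{p_i(a)}\Big)^{-1}>0.$$

*Proof.* Let $m_{iy}=p_i(y)/p_i(a)$. By (1),
$$S(Y=y)\ge S(P_i=p_i,Y=y)=m_{iy}\,S(P_i=p_i,Y=a)\ge m_{iy}\,S(\mathbf p,a).$$
Maximizing over $i$ and summing over $y$ gives the upper bound.

For the lower bound, give each label $y$ its own interval $[0,\max_im_{iy}]$ with Lebesgue measure. On this interval, agent $i$ reports $p_i$ on $[0,m_{iy}]$ and $e_y$ on the rest. Reports of the first kind carry label masses $p_i/p_i(a)$, and reports of the second kind are correct. The resulting measure is therefore calibrated. It has finite support and mass $1/\kappa(\mathbf p,a)$, and it gives $(\mathbf p,a)$ mass $1$. ∎

### A.2 Section 4 (Multiclass Classification)

**Lemma A.3.** *Let $L$ be finite and $C$ deterministic. If $R_C(S)\le R_k(S)+\eta$ in every setting, then $D_k(C)\le2\eta$.*

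*Proof.* Fix a setting $S$. Let $\xi$ be its restriction to the pairs $(\mathbf p,y)$ with $\ell(C(\mathbf p),y)>\ell(\bar C(p_k),y)$. Form a measure $M$ of mass $2$ from four parts. Each part keeps the label $y$ and rewrites the profile $\mathbf p$ as shown.

| Part | Measure on $(\mathbf p,y)$ | Agent $k$ reports | Agent $i\ne k$ reports |
|---|---|---|---|
| 1 | $\xi$ | $p_k$ | $p_i$ |
| 2 | $S-\xi$ | $e_y$ | $p_i$ |
| 3 | $S-\xi$ | $p_k$ | $p_k$ |
| 4 | $\xi$ | $e_y$ | $p_k$ |

For agent $k$, parts 1 and 3 together reproduce the law of $(P_k,Y)$ under $S$, and parts 2 and 4 reproduce that of $(e_Y,Y)$. For $i\ne k$, parts 1 and 2 reproduce the law of $(P_i,Y)$, and parts 3 and 4 reproduce that of $(P_k,Y)$. So $M$ is calibrated, and
$$R_k(M)=\mathbb E_SH(P_k)+\mathbb E_SH(e_Y)\le\mathbb E_S\,\ell(\bar C(P_k),Y)+\mathbb E_SH(e_Y).$$
The rule plays $C(\mathbf p)$ on part 1 and $\bar C(p_k)$ on part 3. On parts 2 and 4 it loses at least $H(e_y)$ at label $y$. Hence
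$$2\eta\ge R_C(M)-R_k(M)\ge\int\big(\ell(C(\mathbf p),y)-\ell(\bar C(p_k),y)\big)\,d\xi .$$
The last expression is the expectation in the definition of $D_k(C)$. ∎

**Proof of Theorem 2.** Let $\varepsilon=\operatorname{harm}(C)$. For every $k$ and $S$, comparing with the rule $\mathbf p\mapsto\bar C(p_k)$ gives
$$R_C(S)-R_k(S)\le D_k(C)+\operatorname{sub}(C).$$
So $\varepsilon\le\operatorname{sub}(C)+\min_kD_k(C)$. The settings $[(q,\dots,q);q]$ show that $\operatorname{sub}(C)\le\varepsilon$. It remains to bound $\min_kD_k(C)$.

Take $\lambda$ from Lemma A.1. We claim that
$$\min\{\lambda(I),\,1-\lambda(I)\}\le5\varepsilon\qquad\text{for every }I\subseteq[n]. \tag{5}$$
We use only labels 1 and 2, and omit the other coordinates, which are zero. Consider three blocks of total mass 5.

| Agents in $I$ report | Other agents report | Label masses |
|---|---|---|
| $(2/3,1/3)$ | $(1/3,2/3)$ | $(1,0)$ |
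| $(2/3,1/3)$ | $(1/2,1/2)$ | $(1,1)$ |
| $(0,1)$ | $(1/3,2/3)$ | $(0,2)$ |

Their sum is calibrated. Agents in $I$ have total loss 1, and the other agents have total loss 2.

Suppose $C$ does not output label 1 on the first profile. Then it loses at least 1 on each of the first two blocks. So (4) gives $2\le2-\lambda(I)+5\varepsilon$, that is, $\lambda(I)\le5\varepsilon$.

Otherwise $C$ does not output label 2 there. Exchange the two labels, and exchange $I$ with its complement. This leaves the first profile unchanged, and the same argument gives $1-\lambda(I)\le5\varepsilon$. This proves (5).

Let $k$ be the first index with $\lambda_1+\dots+\lambda_k>1/2$. The sets $\{i<k\}$ and $\{i>k\}$ each have weight at most $1/2$, and hence at most $5\varepsilon$ by (5). All risks lie in $[0,1]$, so (4) gives $R_C(S)\le R_k(S)+11\varepsilon$ in every setting. Lemma A.3 now gives $D_k(C)\le22\varepsilon$. ∎

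**Proof of Theorem 1.** If $C$ has the stated form, then $\bar C=s$, so $\operatorname{sub}(C)=0$. Also $D_k(C)=0$, because only feasible pairs occur. By Theorem 2, $C$ is reliable.

Conversely, let $C$ be reliable and put $s=\bar C$. By Theorem 2, $s(q)$ is always a most likely label, and $D_k(C)=0$ for some $k$. If $(\mathbf p,s(p_k))$ were feasible with $C(\mathbf p)\ne s(p_k)$, Lemma A.2 would give $D_k(C)>0$. ∎

**Proof of Corollary 1.** The set of $\lambda$ satisfying (4) is convex. For a symmetric rule it is also invariant under permutations, so it contains the uniform distribution. The proof of (5) applies to any such $\lambda$. Take $|I|=\lfloor n/2\rfloor$. ∎

### A.3 Section 5 (Price of Complementarity)

Let $\operatorname{top}(q)$ be the smallest most likely label of $q$. Let $\pi$ be the uniform forecast. Let $r_y\in\Delta_\delta$ put mass $\delta$ on each label other than $y$, and mass $\alpha=1-(K-1)\delta>1/2$ on $y$.

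**Proof of Proposition 1.** Let $C$ be $\delta$-collaborative, and let $k$ minimize $D_k(C)$. Some $\mathbf p\in\Delta_\delta^n$ has $C(\mathbf p)\ne a:=\bar C(p_k)$. Since $\sum_y\max_ip_i(y)\le m$, Theorem 2 and Lemma A.2 give
$$22\operatorname{harm}(C)\ge D_k(C)\ge\kappa(\mathbf p,a)\ge\delta/m.$$

For the upper bound, let $\mathbf p^*=(r_1,r_2,\dots,r_m,r_1,\dots,r_1)$. Let $C$ output label 2 at $\mathbf p^*$ and $\operatorname{top}(p_1)$ elsewhere. Within $\Delta_\delta^n$, changing only $p_1$ can change the output, and so can changing only $p_2$. Thus $C$ is $\delta$-collaborative. It loses to agent 1 only at $(\mathbf p^*,1)$, so
$$\operatorname{harm}(C)\le\kappa(\mathbf p^*,1)\le\frac{\delta}{(m-1)\alpha}\le\frac{4\delta}{m}. \qquad ∎$$

**Proof of Theorem 3(a).** *The inequality.* Let $k$ minimize $D_k(C)$, and let $S$ have all its forecasts in $\Delta_\delta$. Write $S(\mathbf p)$ for the probability of a profile, and define
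$$\xi(\mathbf p,y)=\delta\,S(\mathbf p)\,\mathbb I\{C(\mathbf p)\ne\bar C(p_k)=y\},$$
$$\mu_i(q,y)=S(P_i=q,Y=y)-\xi(P_i=q,Y=y).$$
By (1), $\mu_i(q,y)\ge(q(y)-\delta)S(P_i=q)\ge0$. The total $m_y=\sum_q\mu_i(q,y)=S(Y=y)-\xi(Y=y)$ does not depend on $i$. Put
$$S'(\mathbf p,y)=\xi(\mathbf p,y)+m_y^{1-n}\prod_i\mu_i(p_i,y),$$
where the second term is zero if $m_y=0$. Each pair $(P_i,Y)$ has the same law under $S'$ as under $S$, so $S'$ is a setting. Therefore
$$D_k(C)\ge|\xi|=\delta\,S\big(C(\mathbf P)\ne\bar C(P_k)\big)\ge\delta\,\big(R_k(S)-R_C(S)\big).$$
The last step holds because predicting $\bar C(P_k)$ has risk at least $R_k(S)$. Now apply Theorem 2.

*The example.* Let $C$ output $y$ if $p_1=\pi$ and $p_2=r_y$, and output $\operatorname{top}(p_1)$ otherwise. It loses to agent 1 only when $Y=1$ and $P_2=r_y$ for some $y\ne1$. By calibration, this event has probability at most $\delta$. So the harm is at most $\delta$.

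Draw $Z$ uniformly from $[K]$ and then $Y\sim r_Z$. An independent fair coin selects agent 1 or agent 2 to report $r_Z$, and everyone else reports $\pi$. This is a setting. The rule always outputs $Z$ and has accuracy $\alpha$, while the best agent has accuracy $(\alpha+1/K)/2$. The difference is $(1-1/K)(1-K\delta)/2\ge1/8$. ∎

**Proof of Theorem 3(b).** *The inequality.* Let $S$ have its forecasts in $\Delta_\delta$, and suppose $\gamma=\min_iR_i(S)-R_C(S)>0$. Let $\tau$ shift a profile cyclically, and define
$$M=\sum_{\mathbf p}S(\mathbf p)\sum_{j=1}^n\Big([\tau^j\mathbf p;\ \delta\mathbf 1]+[(p_j,\dots,p_j);\ p_j-\delta\mathbf 1]\Big).$$

Fix $\mathbf p$ and consider the inner sum. Over the $n$ shifted blocks, each agent reports each of $p_1,\dots,p_n$ once. Pairing that agent's report $p_j$ with the $j$th unanimous block gives label masses $p_j$. So the inner sum is calibrated and has mass $n$, and every agent is correct on mass $\sum_j\max_yp_j(y)$.

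The rule is correct on mass exactly $\delta$ in each shifted block. It is correct on mass at most $\max_yp_j(y)-\delta$ in the $j$th unanimous block. Hence $R_C(M)\ge R_i(M)$ for every $i$.

Since $\tau^n$ is the identity, $M\ge\delta S$. So $N=M-\delta S$ is a calibrated measure of mass $n-\delta$, and $R_C(N)-R_i(N)\ge\delta\gamma$ for every $i$. Thus $\operatorname{harm}(C)\ge\delta\gamma/n$.

*The example.* Identify the labels with $\mathbb F_2^d$, where $K=2^d$. Since $d\le n<K$, we can choose distinct nonzero vectors $a_1,\dots,a_n$ that span $\mathbb F_2^d$. The signs $\chi_i(y)=(-1)^{a_i\cdot y}$ determine $y$. For uniform $y$, they are unbiased and pairwise independent. Set
$$t=1-K\delta\ge\tfrac12,\qquad\beta=1+\frac1t\le3,\qquad\varepsilon=\frac{\beta-2}{nK}=\frac{\delta}{tn}\le\frac{2\delta}n.$$

Agent $i$ has two *special* forecasts, $q_{i,b}=(1+tb\chi_i)/K\in\Delta_\delta$ for $b=\pm1$. Define vectors in $\mathbb R^K$ by $g_i(q_{i,b})=\beta b\chi_i/(nK)$, and by $g_i(q)=e_{\operatorname{top}(q)}/n$ for all other $q$. In both cases,
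$$\langle g_i(q),q\rangle=\frac1n\max_yq(y). \tag{6}$$

Given a profile, let $J$ be the set of agents $i$ who report one of their special forecasts $q_{i,b_i}$, and put
$$c(\mathbf p)=\sum_{i\notin J}g_i(p_i)+\Big(\sum_{i\in J}g_i(p_i)-\varepsilon\mathbf 1\Big)_+ .$$
The first term has mass $1-|J|/n$. The second has mass at most $|J|/n$:

- If $|J|=0$, its mass is zero.
- If $|J|=1$, its mass is $(\beta-nK\varepsilon)/(2n)=1/n$.
- If $|J|\ge2$, its mass is at most $\frac\beta{2n}\,\mathbb E_y\big|\sum_{i\in J}b_i\chi_i(y)\big|$. This equals $\beta/(2n)$ when $|J|=2$. When $|J|\ge3$, pairwise independence bounds it by $3\sqrt{|J|}/(2n)\le|J|/n$.

So $c(\mathbf p)$ is nonnegative and has mass at most 1. Let $C$ predict according to $c(\mathbf p)$, and assign the remaining probability as follows. If $J=[n]$ and some label $y$ has $\chi_i(y)=b_i$ for all $i$, assign it to $y$. Otherwise assign it to any label.

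The rule predicts each $y$ with probability at least $\sum_ig_i(p_i)_y-\varepsilon$. By calibration and (6), its accuracy in any setting is at least the agents' average accuracy minus $\varepsilon$. So its harm is at most $\varepsilon$.

Finally, let $Y$ be uniform, and let $\zeta$ be an independent sign with mean $t$. Let agent $i$ report $q_{i,b_i}$ with $b_i=\zeta\chi_i(Y)$. This is the conditional law of $Y$ given $b_i$, so we have a setting. Each agent has accuracy $(1+t)/K\le(1+t)/16$. The remaining probability is at least $1-3/(2\sqrt n)\ge1/2$, and it goes to $Y$ whenever $\zeta=1$. So the rule has accuracy at least $(1+t)/4$, and its gain is at least $3(1+t)/16>1/4$. ∎

### A.4 Section 6 (General Losses)

We first collect standard facts about optimal actions. Part (ii) is a form of the theorem of Danskin (1967). Let $\bar E$ be the closure of $E$ in $L$.

**Lemma A.4.**

*(i) If $q_j\to q$ in $\mathbb R_+^K$, $v_j\in B(q_j)$ and $v_j\to v$, then $v\in B(q)$.*

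*(ii) If $q\in\mathbb R_+^K$ and $z\in\mathbb R^K$ vanishes outside the support of $q$, then*
$$\lim_{w\downarrow0}\frac{H(q)-H(q-wz)}w=\max_{v\in B(q)}\ell(v,z).$$

*(iii) $B(q)$ meets $\bar E$ for every $q\in\Delta$. If $q\in\Delta^\circ$ and $|B(q)|\ge2$, then $|B(q)\cap\bar E|\ge2$.*

*Proof.* (i) For every finite $u\in L$, we have $\ell(v,q)\le\liminf\ell(v_j,q_j)\le\lim\ell(u,q_j)=\ell(u,q)$. The finite actions are dense and $u\mapsto\ell(u,q)$ is continuous, so $v\in B(q)$.

(ii) For small $w$, the vector $q-wz$ is nonnegative and has the same support as $q$. Take $v\in B(q)$ and $v_w\in B(q-wz)$. Both are finite on that support, and their optimality gives
$$\ell(v,z)\le\frac{H(q)-H(q-wz)}w\le\ell(v_w,z).$$
By (i), every limit point of $v_w$ as $w\downarrow0$ lies in $B(q)$. The claim follows.

(iii) A finite concave function on an open convex set is differentiable exactly where its directional derivative is linear, and such points are dense (Rockafellar, 1970, Theorems 25.2 and 25.5). By (ii), on the open positive orthant these are the points where $B$ is a singleton. Its element is then $\nabla H$, and it lies in $E$ by homogeneity. Approximating $q$ by such points and using (i) proves the first claim.

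For the second claim, fix $z\in\mathbb R^K$. Choose such points of the form $q+w_jz_j$, with $w_j\downarrow0$ and $z_j\to z$, and let $v_j\in E$ be their optimal actions. For $u\in B(q)$, we have $\ell(v_j,q+w_jz_j)\le\ell(u,q+w_jz_j)$ and $\ell(v_j,q)\ge\ell(u,q)$. Hence $\ell(v_j,z_j)\le\ell(u,z_j)$. A limit point of $(v_j)$ therefore lies in $B(q)\cap\bar E$ and minimizes $\ell(\cdot,z)$ over $B(q)$. Apply this to $z=\pm(u-u')$ for distinct $u,u'\in B(q)$. ∎

**Proof of Theorem 4.** If (2) holds, taking expectations and using calibration gives $R_C\le\sum_i\lambda_iR_i\le\max_iR_i$.

Conversely, let $C$ be reliable and take $\lambda$ from Lemma A.1. Let $F$ be a finite set of feasible pairs, and let $\xi$ be any distribution on $F$. Let $T$ be the set of pairs $(i,q)$ such that agent $i$ reports $q$ somewhere in $F$. For $(i,q)\in T$, put
$$z_{i,q}(y)=\xi(P_i=q,\,Y=y).$$
By feasibility, $z_{i,q}$ vanishes outside the support of $q$. So for small $w>0$, the vector $q-wz_{i,q}$ is nonnegative and nonzero. Let $\mathbf p^{i,q}$ be the profile in which agent $i$ reports $q$ and all other agents report the normalization of $q-wz_{i,q}$. Define
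$$M_w=w\xi+\sum_{(i,q)\in T}[\mathbf p^{i,q};\ q-wz_{i,q}].$$

Consider agent $j$. The part of $w\xi$ where this agent reports $q$, together with block $(j,q)$, has label masses $q$. On each block $(i,q)$ with $i\ne j$, the agent's report is proportional to the label masses. So $M_w$ is calibrated. Writing $A_w=\sum_{(i,q)\in T}H(q-wz_{i,q})$, we have
$$R_j(M_w)=A_w+\sum_{q:(j,q)\in T}\big(H(q)-H(q-wz_{j,q})\big),$$
$$R_C(M_w)\ge A_w+w\,\mathbb E_\xi\,\ell(C(\mathbf P),Y).$$
Substitute these into (4) with $\varepsilon=0$, divide by $w$, and let $w\downarrow0$. Lemma A.4(ii) gives
$$\mathbb E_\xi\,\ell(C(\mathbf P),Y)\le\sum_{(i,q)\in T}\lambda_i\max_{v\in B(q)}\ell(v,z_{i,q}). \tag{7}$$
In particular, the loss of $C$ is finite on every feasible pair.

Let $X_q$ be the convex hull of the restrictions of the actions in $B(q)$ to the support of $q$. It is a compact convex subset of a Euclidean space. By Tychonoff's theorem, $X=\prod_{(i,q)\in[n]\times\Delta}X_q$ is compact. For $\sigma\in X$ and a feasible pair $(\mathbf p,y)$, put
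$$G(\sigma;\mathbf p,y)=\sum_i\lambda_i\,\ell(\sigma_i(p_i),y)-\ell(C(\mathbf p),y).$$
This function is continuous and affine in $\sigma$, and it depends on finitely many coordinates.

Inequality (7) says that $\max_\sigma\mathbb E_\xi G\ge0$ for every distribution $\xi$ on $F$. By the minimax theorem, some $\sigma$ has $G\ge0$ on all of $F$. Thus the closed sets $\{\sigma:G(\sigma;\mathbf p,y)\ge0\}$, indexed by feasible pairs, have the finite intersection property. Any point in their common intersection satisfies (2). ∎

**Proof of Corollary 2.** At an interior profile, (2) holds for every $y$. Both sides sum over $y$ to $K-1$, so each inequality is an equality. Under the 0-1 loss, the expected loss vector determines the distribution of the output. ∎

**Proof of the Extensions.** Settings with forecasts in an open set $U\subseteq\Delta^\circ$ are closed under mixing, so Lemma A.1 applies to them. If $F$ uses forecasts in $U$, then so does $M_w$ for small $w$. The proof of Theorem 4 is otherwise unchanged.

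Now fix $\mu\in\Delta^\circ$. Let $S$ be a setting with label distribution $\nu$ and $R_C(S)>\max_iR_i(S)$. For small $w>0$, the vector $q=(\mu-w\nu)/(1-w)$ lies in $\Delta$. The setting $wS+(1-w)[(q,\dots,q);q]$ has label distribution $\mu$. On the added block the rule does no better than any agent, so overall it remains strictly worse than all of them. ∎

**Proof of Theorem 5.** We use the following observation.

$(\ast)$ If $q\in\Delta^\circ$, $z$ is a mixture of actions in $B(q)$, and $u\in L$ has $u\le z$, then $u=z$.

Indeed, $\ell(u,q)\ge H(q)=\ell(z,q)$, and all entries of $q$ are positive. Note also that, by compactness, (3) extends from $E$ to $\bar E$.

*Necessity.* Let $C$ be reliable, collaborative and deterministic. Take $\lambda$ and $\sigma_i$ from Theorem 4. If some $\lambda_k=1$, then (2) and $(\ast)$ give $C(\mathbf p)=\sigma_k(p_k)$ on $(\Delta^\circ)^n$, a contradiction. So some $\theta=\lambda_k$ lies in $(0,1)$.

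The set $E$ is nonempty by Lemma A.4(iii). If $E=\{v\}$, the same lemma gives $B(q)=\{v\}$ throughout $\Delta^\circ$. Then (2) and $(\ast)$ make $C$ constant on $(\Delta^\circ)^n$, again a contradiction. So $|E|\ge2$.

Let $v,v'\in E$ be uniquely optimal at $q,q'\in\Delta^\circ$. Let agent $k$ report $q$ and all other agents report $q'$. By (2), the output $u$ of $C$ satisfies $u\le\theta v+(1-\theta)v'$.

*Sufficiency.* Choose $\sigma(q)\in B(q)\cap\bar E$ for each $q$, and choose $C(\mathbf p)\in L$ with
$$C(\mathbf p)\le\theta\sigma(p_1)+(1-\theta)\sigma(p_2).$$
This rule is reliable by Theorem 4. Suppose it depends only on $p_k$ on $(\Delta^\circ)^n$. Take distinct $v,v'\in E$, uniquely optimal at $q,q'\in\Delta^\circ$. By $(\ast)$, $C(q,\dots,q)=v$. So $C$ also outputs $v$ when agent $k$ reports $q$ and the others report $q'$. Hence $v\le xv+(1-x)v'$ for some $x\in\{0,\theta,1-\theta\}$. This gives $v\le v'$, and then $(\ast)$ gives $v=v'$, a contradiction. ∎

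**Proof of Corollary 3.** Theorem 5 shows that (c) implies (a).

Suppose (a) holds and some $q\in\Delta^\circ$ has $|B(q)|\ge2$. Lemma A.4(iii) gives distinct $v,v'\in B(q)\cap\bar E$, and both are finite. By (3) and $(\ast)$, the vector $\theta v+(1-\theta)v'$ is an action. This contradicts Assumption 1, so (a) implies (b).

Suppose (b) holds. Then $H$ is differentiable on the open positive orthant, and its gradient lies in $L$. By density and compactness, it suffices to prove (c) for finite $v,v'$. Put $z=(v+v')/2$ and fix $\eta>0$. Since $H$ is bounded on $\Delta$, the function
$$H(q)-\ell(z,q)+\eta\sum_y\log q(y)$$
attains its maximum over $\Delta^\circ$ at some $q$. With $u=\nabla H(q)\in L$, the first-order condition gives a constant $c$ such that
$$u_y-z_y+\eta/q(y)=c\qquad\text{for all }y.$$
Averaging under $q$ gives $c=H(q)-\ell(z,q)+\eta K\le\eta K$. So $u\le z+\eta K\mathbf 1$. Letting $\eta\downarrow0$ and using compactness proves (c).

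Finally, let $L$ be finite. The sets $\{q\in\Delta^\circ:v\in B(q)\}$, for $v\in L$, form a finite cover of the connected set $\Delta^\circ$ by relatively closed sets. At least two are nonempty, so two of them intersect. Thus (b) fails. ∎

**Proof of Proposition 2.** Let $\varepsilon=\operatorname{harm}(C)$ and take $\lambda$ from Lemma A.1. The first inequality, and the bound $\operatorname{sub}(C)\le\varepsilon$, follow as in Theorem 2. We need an analogue of (5).

By Corollary 3 and Lemma A.4(iii), there are $q^\circ\in\Delta^\circ$ and distinct $v,v'\in B(q^\circ)\cap E$. Let $v$ and $v'$ be uniquely optimal at $q,q'\in\Delta^\circ$. Since $L$ is finite, we can fix $w>0$ such that, for every $y$, the vectors $q-we_y$ and $q'-we_y$ are positive and still have $v$ and $v'$ as optimal actions. These choices depend only on $L$.

Fix $I\subseteq[n]$. Let $\mathbf p$ be the profile in which agents in $I$ report $q$ and the others report $q'$. Put $u=C(\mathbf p)$, $x=\lambda(I)$ and $z=xv+(1-x)v'$. For a label $y$, add three blocks:

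1. The block $[\mathbf p;we_y]$.
2. A block with masses $q-we_y$, where agents in $I$ report $q$ and the others report the normalized masses.
3. A block with masses $q'-we_y$, where agents outside $I$ report $q'$ and the others report the normalized masses.

The sum is calibrated and has mass less than 2. Let $A=H(q-we_y)+H(q'-we_y)$. Agents in $I$ lose $A+wv_y$, the other agents lose $A+wv'_y$, and $C$ loses at least $A+wu_y$. By (4), $u_y\le z_y+2\varepsilon/w$ for every $y$. Since also $\ell(u,q^\circ)\ge\ell(z,q^\circ)$, we obtain
$$\|u-z\|_\infty\le\frac{2\varepsilon}{w\min_yq^\circ(y)} .$$

The distances from $z$ to $v$ and $v'$ are $(1-x)\|v-v'\|_\infty$ and $x\|v-v'\|_\infty$. By Assumption 1, each of the finitely many other actions is at positive distance from the segment $[v,v']$. Hence $\min\{x,1-x\}\le c\,\varepsilon$ for a constant $c$ that depends only on $L$.

As in the proof of Theorem 2, some agent $k$ then has $\lambda_k\ge1-2c\varepsilon$. Let $\ell_{\max}$ be the largest entry of any action. By (4), $R_C\le R_k+(1+2c\,\ell_{\max})\varepsilon$ in every setting. Lemma A.3 completes the proof with $c_L=3+4c\,\ell_{\max}$. ∎
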